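\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbb{M}_d}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ST}{\mathcal{S}_{B_T}}
\newcommand{\Sphi}{\langle\mathcal{S}_{B_T}\varphi,\varphi\rangle}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bfseries A short proof of almost sure divergence in spectral LRD testing for functional time series in manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of the consistency theorem of Ruiz-Medina and Crujeiras, which states that their spectral test statistic diverges almost surely, in the Hilbert--Schmidt norm, under long range dependence (LRD). One diagonal coefficient of the statistic is bounded from below by the sum of squares of a filtered scalar series. The same sum serves all sample sizes between two consecutive powers of two, so Chebyshev's inequality suffices. No bias expansion, fourth order spectral density or operator inverse is needed. The argument removes the assumption that the memory exponents exceed $1/4$, and it gives the best possible exponent of growth. A rejection threshold separating short from long range dependence follows.
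\end{abstract}

\noindent\textbf{MSC2020 subject classifications:}

\noindent\emph{Primary.} 62M15, 60G10. \emph{Secondary.} 60F15, 60G60.

\section{Introduction}

Global climate records and similar data can be modelled as time series of functions on a sphere or another compact manifold. Inference from such data depends on how quickly temporal correlations decay. In the spectral domain, the question is whether the spectral density operator has a singularity at frequency zero.

Under short range dependence (SRD), the asymptotic theory of the weighted periodogram operator is due to Panaretos and Tavakoli \cite{PT}. LRD functional time series are studied through the long-run covariance operator in \cite{LRS}, and through an operator-valued memory exponent in \cite{RM}. The latter model is adapted to manifolds in \cite{ORM}.

For this model, Ruiz-Medina and Crujeiras \cite{RC} test SRD against LRD with a statistic $\ST$ that integrates the weighted periodogram operator over a shrinking band around zero. Their main result is the almost sure (a.s.) divergence of its Hilbert--Schmidt norm under the alternative \cite[Theorem 3]{RC} (numbers refer to the arXiv version). Their argument begins with bias asymptotics of orders two and four. It continues with a lower bound for the mean operator and an integrated variance bound. It ends, following ideas of \cite{HML}, by factoring out the mean operator. The same scheme is applied to discretely observed data in \cite{RC2}. We know of no other proof.

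This paper proves that theorem from Parseval's identity and the formula for the variance of a quadratic form. No result of \cite{RC} is used. The main obstacle is that Chebyshev's inequality gives probabilities which need not be summable over the sample size $T$. One cannot simply pass to a subsequence, because the Fourier frequencies change with $T$. We therefore bound the statistic from below by a time domain sum of squares that does not involve those frequencies.

The tools are classical. A diagonal coefficient of $\ST$ is a weighted form of Robinson's averaged periodogram \cite{Rob}. Our filter is a first difference followed by an iterated two-point average, that is, by a binomial or Kolmogorov--Zurbenko filter, whose small spectral leakage is well known \cite{Z}. The use of Chebyshev's inequality along a geometric subsequence, with positivity filling the gaps, is familiar from proofs of the strong law such as \cite{E}. The contribution here is the comparison in Lemma \ref{filter}, which makes that device available for $\ST$.

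Sections \ref{back} and \ref{hyp} recall the setting. Section \ref{prel} states the comparison, and Section \ref{mom} the moment bounds. The theorem and a rejection rule appear in Section \ref{main}. Section \ref{final} comments on the rates in \cite{RC}. Proofs are collected in the Appendix, where \ref{pf1}, \ref{pf2} and \ref{pf3} make up the proof of the theorem.

\subsection{Background}\label{back}

Let $\M$ be a compact connected two-point homogeneous space with normalized measure $\nu$. Write $\mathcal{H}_n$, $n\in\mathbb{N}_0$, for the eigenspaces of its Laplace--Beltrami operator, and $\Gamma(n,d)$ for their dimensions. Each has a real orthonormal basis. The inner product of $L^2(\M,d\nu)$ is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{\mathcal S}$ is the Hilbert--Schmidt norm of an operator or a matrix.

Let $X=\{X_t,\ t\in\Z\}$ be a centered stationary sequence of real random functions in $L^2(\M,d\nu)$. Its spectral density operator is assumed to act on $\mathcal{H}_n$ as multiplication by $f_n(\omega)$. Thus, for a real unit vector $\varphi\in\mathcal{H}_n$, the scalar series $Y_t=\langle X_t,\varphi\rangle$ has covariances
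\[
r(h)=E[Y_hY_0]=\int_{-\pi}^{\pi}e^{ih\omega}f_n(\omega)\,d\omega .
\]
The periodogram operator $\mathcal{P}^{(T)}_\omega$ is the nonnegative operator with kernel $\widetilde X_\omega(x)\overline{\widetilde X_\omega(y)}$, where $\widetilde X_\omega=(2\pi T)^{-1/2}\sum_{t=0}^{T-1}X_te^{-i\omega t}$. Its weighted version is
\[
\widehat{\mathcal F}^{(T)}_\omega=\frac{2\pi}{T}\sum_{s=1}^{T-1}W^{(T)}\Big(\omega-\frac{2\pi s}{T}\Big)\mathcal{P}^{(T)}_{2\pi s/T},
\quad
W^{(T)}(x)=\sum_{j\in\Z}\frac1{B_T}W\Big(\frac{x+2\pi j}{B_T}\Big).
\]
Here $B_T>0$ is the bandwidth. The function $W\ge0$ is even, vanishes outside $[-1,1]$, and has integral one.

\subsection{Hypothesis testing}\label{hyp}

The model of \cite{RC} is $f_n(\omega)=M_n(\omega)|\omega|^{-\alpha(n)}$. The functions $M_n$ are continuous and positive on $[-\pi,\pi]$, vary slowly at zero, and satisfy
\begin{equation}\label{sumM}
\sum_{h\in\Z}\sum_{n\ge0}\Gamma(n,d)\Big|\int_{-\pi}^{\pi}e^{ih\omega}M_n(\omega)\,d\omega\Big|<\infty .
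\end{equation}
The hypotheses are
\[
H_0:\ \alpha(n)=0\ \text{ for all }n,\qquad
H_1:\ 0<l_\alpha\le\alpha(n)\le L_\alpha<1/2\ \text{ for all }n,
\]
and the test statistic is
\begin{equation}\label{stat}
\ST=\sqrt{B_TT}\int_{-\sqrt{B_T}/2}^{\sqrt{B_T}/2}\widehat{\mathcal F}^{(T)}_\omega\,\frac{d\omega}{\sqrt{B_T}} .
\end{equation}
The following is Assumption I of \cite{RC} without its isotropy requirement.

\medskip
\noindent\emph{Assumption I.} The sequence $X$ has finite fourth moments, and
\[
\sum_{t_1,t_2,t_3\in\Z}\|\cum(X_{t_1},X_{t_2},X_{t_3},X_0)\|^2_{L^2(\M^4)}<\infty .
\]

\section{Preliminary results on the projected statistic}\label{prel}

Fix $n$ and a real unit vector $\varphi\in\mathcal{H}_n$, and let $Y_t=\langle X_t,\varphi\rangle$. Assume throughout that $B_T\le1/16$. For $\lambda$ in $\Lambda_T=(2\pi/T)\Z\cap(-\pi,\pi]$, put
\[
\widehat Y_T(\lambda)=\frac1{\sqrt T}\sum_{t=0}^{T-1}Y_te^{-i\lambda t},
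\qquad
w_T(\lambda)=\mathbf 1_{\{\lambda\ne0\}}\int_{-\sqrt{B_T}/2}^{\sqrt{B_T}/2}W^{(T)}(\omega-\lambda)\,d\omega .
\]
Substituting the definitions in (\ref{stat}) gives
\begin{equation}\label{rep}
\sqrt T\,\Sphi=\sum_{\lambda\in\Lambda_T}w_T(\lambda)|\widehat Y_T(\lambda)|^2 .
\end{equation}
On the circle, $W^{(T)}(\cdot-\lambda)$ is a probability density supported within distance $B_T\le\sqrt{B_T}/4$ of $\lambda$. Hence
\begin{equation}\label{weights}
\mathbf 1_{\{0<|\lambda|\le\sqrt{B_T}/4\}}\le w_T(\lambda)\le\mathbf 1_{\{0<|\lambda|\le\sqrt{B_T}\}} .
\end{equation}

For integers $k\ge2$ and $N\ge2k+2$, define a filter and its sum of squares by
\[
p(z)=\sqrt k\;\frac{1-z}{2}\Big(\frac{1+z}{2}\Big)^{k}=\sum_{j=0}^{k+1}p_jz^j,
\qquad
Q_{N,k}=\sum_{t=0}^{N-k-2}\Big(\sum_{j=0}^{k+1}p_jY_{t+j}\Big)^2 .
\]
The factor $1-z$ removes frequency zero, which $\ST$ omits. The last factor suppresses frequencies much larger than $k^{-1/2}$. Note that $Q_{N,k}$ depends only on $Y_0,\dots,Y_{N-1}$.

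\begin{lemma}\label{filter}
For arbitrary real values of the $Y_t$, one has $Q_{N,k}\le\sum_{t=0}^{N-1}Y_t^2$. Moreover, for every $T\ge N$,
\begin{equation}\label{comp}
\sqrt T\,\Sphi\ \ge\ Q_{N,k}-k\exp\Big(-\frac{kB_T}{16\pi^2}\Big)\sum_{t=0}^{T-1}Y_t^2 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof}. See Appendix \ref{pf1}.

\section{Second and fourth order moment bounds}\label{mom}

Write $\kappa(t_1,t_2,t_3)=\cum(Y_{t_1},Y_{t_2},Y_{t_3},Y_0)$. Under Assumption I and either hypothesis, with $a=\alpha(n)$ and some $c_0>0$,
\begin{equation}\label{scalar}
r\in\ell^2(\Z),\qquad \kappa\in\ell^2(\Z^3),\qquad f_n(\omega)\ge c_0|\omega|^{-a}\quad(0<|\omega|\le\pi).
\end{equation}
The first property holds because $\alpha(n)<1/2$ makes $f_n$ square integrable. The second holds because $\kappa$ is the inner product of the cumulant kernel with the unit vector $\varphi^{\otimes4}$. The third holds with $c_0=\min M_n$. The proof of the theorem uses nothing else about the model.

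Below, $c$ and $C$ denote positive constants, independent of $N$, $k$ and $T$, that may change from line to line.

\begin{lemma}\label{moments}
Suppose that (\ref{scalar}) holds with $0\le a<1/2$, and let $\mu_{N,k}=E[Q_{N,k}]$. Then
\[
\mu_{N,k}\ge cNk^{-(1-a)/2},\qquad \Var(Q_{N,k})\le C\big(N+\sqrt N\,\mu_{N,k}\big).
\]
\end{lemma}

\noindent\textbf{Proof}. See Appendix \ref{pf2}.

\section{Consistency of the test for LRD on $\M$}\label{main}

\begin{theorem}\label{thm}
Under $H_1$ and Assumption I, let $B_T=T^{-\beta}$ with $\beta\in(0,1)$. Then
\[
\|\ST\|_{\mathcal S}\to\infty\quad\text{a.s.},\qquad T\to\infty .
\]
More precisely, for each $n$ and each real unit vector $\varphi\in\mathcal H_n$,
\begin{equation}\label{rate}
T^{-\theta}\Sphi\to\infty\quad\text{a.s.\ \ for all }\ \theta<\theta_n:=\frac{1-\beta}{2}+\frac{\beta\alpha(n)}{2}.
\end{equation}
Both conclusions also hold with $H_0$ in place of $H_1$.
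\end{theorem}

\noindent\textbf{Proof}. See Appendix \ref{pf3}.

\begin{remark}
Theorem 3 of \cite{RC} is the first assertion under three further conditions: $l_\alpha>1/4$, isotropy of the cumulants, and an integrability condition on the trace norm of the regular spectral factor.

If $M_n$ is required to be positive only away from zero, slow variation still gives (\ref{scalar}) for every $a\in[0,\alpha(n))$. The proof under $H_1$ then applies unchanged with $a$ close to $\alpha(n)$.
\end{remark}

\subsection{Practical implementation}

Since the norm diverges under both hypotheses, a test has to compare rates. This requires an upper bound, which plays no part in the proof of Theorem \ref{thm}.

\begin{proposition}\label{upper}
Under either hypothesis, for each real unit vector $\varphi\in\mathcal H_n$,
\[
E\Sphi\le6(\max M_n)\sqrt{TB_T}\,B_T^{-\alpha(n)/2}.
\]
Moreover, $E\|\ST\|_{\mathcal S}\le C\sqrt{TB_T}\,B_T^{-L_\alpha/2}$, where $L_\alpha=0$ under $H_0$.
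\end{proposition}

\noindent\textbf{Proof}. See Appendix \ref{pf4}.

\begin{corollary}\label{test}
Let $B_T=T^{-\beta}$ with $\beta\in(0,1)$, and reject $H_0$ when
\[
\|\ST\|_{\mathcal S}>\sqrt{TB_T}\,\log T .
\]
Under $H_0$, the probability of rejection tends to zero. Under $H_1$ and Assumption I, almost surely $H_0$ is rejected for all large $T$.
\end{corollary}

\noindent\textbf{Proof}. See Appendix \ref{pf5}.

\section{Final comments}\label{final}

\begin{itemize}
\item[(i)] The exponent $\theta_n$ cannot be increased. By Proposition \ref{upper} and Markov's inequality, $T^{-\theta}\Sphi\to0$ in probability for every $\theta>\theta_n$.

\item[(ii)] The present proof avoids two steps of \cite{RC} that fail as written. First, Proposition 1 there is used as a lower bound of order $B_T^{-l_\alpha-1/2}$ for $\|E\ST\|_{\mathcal S}/\sqrt{TB_T}$. The upper bound above shows that this quantity is $O(B_T^{-1/4})$. Second, the proof of Theorem 3 there bounds the operator norm of the inverse of the mean operator. That operator is compact on an infinite-dimensional space, so it has no bounded inverse.

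\item[(iii)] Corollary \ref{test} is not calibrated by the null limit in \cite[Theorem 1]{RC}, because that statement needs a different normalization. Its assumptions make $r$ and $\kappa$ absolutely summable. The quadratic form (\ref{rep}) has a circulant matrix $A$ with eigenvalues $w_T(\lambda)$. By (\ref{weights}), $\|A\|_{\mathcal S}^2\le T\sqrt{B_T}$ and $\max|A_{tu}|\le\sqrt{B_T}$. The covariance matrix has operator norm at most $\|r\|_{\ell^1}$, so identity (\ref{var}) below gives
\[
\Var\Sphi\le2\|r\|_{\ell^1}^2\sqrt{B_T}+\|\kappa\|_{\ell^1}B_T\to0 .
\]
The limit stated in \cite{RC} assigns this coefficient the positive variance $4\pi\|W\|_{L^2}^2f_n(0)^2$.
\end{itemize}

\section*{Appendix. Proofs}
\appendix

\section{Proof of the result in Section \ref{prel}}

\subsection{Proof of Lemma \ref{filter}}\label{pf1}

\begin{proof}
For $|\lambda|\le\pi$, let $x=\sin^2(\lambda/2)$, so that $\lambda^2/\pi^2\le x\le\lambda^2/4$. Then
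\begin{equation}\label{gain}
g(\lambda):=|p(e^{i\lambda})|^2=kx(1-x)^k\le kxe^{-kx}\le\min\{1,\ ke^{-k\lambda^2/\pi^2}\}.
\end{equation}
The circularly filtered sequence $Z_t=\sum_jp_jY_{(t+j)\bmod T}$, $0\le t<T$, has discrete Fourier transform $p(e^{i\lambda})\widehat Y_T(\lambda)$. No index wraps around when $t\le N-k-2$. Hence, by Parseval's identity,
\begin{equation}\label{pars}
Q_{N,k}\le\sum_{t=0}^{T-1}Z_t^2=\sum_{\lambda\in\Lambda_T}g(\lambda)|\widehat Y_T(\lambda)|^2,
\qquad
\sum_{\lambda\in\Lambda_T}|\widehat Y_T(\lambda)|^2=\sum_{t=0}^{T-1}Y_t^2 .
\end{equation}
Taking $T=N$ and using $g\le1$ proves the first claim.

For the second, note that $g(0)=0$, and that $g\le1=w_T$ for $0<|\lambda|\le\sqrt{B_T}/4$. Applying (\ref{gain}) at the remaining frequencies, we obtain
\[
g(\lambda)\le w_T(\lambda)+k\exp\big(-kB_T/(16\pi^2)\big),\qquad\lambda\in\Lambda_T .
\]
Insert this in (\ref{pars}) and use (\ref{rep}).
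\end{proof}

\section{Proof of the result in Section \ref{mom}}

\subsection{Proof of Lemma \ref{moments}}\label{pf2}

\begin{proof}
For $k^{-1/2}\le\lambda\le2k^{-1/2}$, we have $\pi^{-2}\le kx\le1$ in (\ref{gain}). On this interval, therefore, $g\ge\pi^{-2}(1-1/k)^k\ge(2\pi)^{-2}$, while $f_n\ge c_02^{-a}k^{a/2}$. Since $N-k-1\ge N/2$,
\[
\mu_{N,k}=(N-k-1)\int_{-\pi}^{\pi}g(\lambda)f_n(\lambda)\,d\lambda\ge cNk^{-(1-a)/2}.
\]

Write $Q_{N,k}=y^\top Ay$, with $y=(Y_0,\dots,Y_{N-1})^\top$ and $A$ symmetric. By Lemma \ref{filter}, $0\le A\le I$. Since $f_n$ is bounded away from zero, the covariance matrix $R$ of $y$ satisfies $R\ge cI$. Thus
\begin{equation}\label{trace}
\|A\|_{\mathcal S}^2=\tr A^2\le\tr A\le C\tr(AR)=C\mu_{N,k}.
\end{equation}
A centered fourth moment is the sum of the three covariance pairings and the fourth cumulant. This gives
\begin{equation}\label{var}
\Var(y^\top Ay)=2\tr(ARAR)+\sum_{t,u,t',u'}A_{tu}A_{t'u'}\cum(Y_t,Y_u,Y_{t'},Y_{u'}).
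\end{equation}
Apply the Cauchy--Schwarz inequality to each term. For the first,
\[
\tr(ARAR)\le\|AR\|_{\mathcal S}^2\le\|R\|_{\mathcal S}^2\le N\|r\|_{\ell^2}^2 .
\]
By stationarity, the squares of the cumulants in (\ref{var}) add up to at most $N\|\kappa\|_{\ell^2}^2$. The second term is therefore at most $\|A\|_{\mathcal S}^2\sqrt N\,\|\kappa\|_{\ell^2}$, and (\ref{trace}) finishes the proof.
\end{proof}

\section{Proofs of the results in Section \ref{main}}

\subsection{Proof of Theorem \ref{thm}}\label{pf3}

\begin{proof}
Since $\|\ST\|_{\mathcal S}\ge\Sphi$ and $\theta_n>0$, it suffices to prove (\ref{rate}). Let $a=\alpha(n)$ and $\theta<\theta_n$. Choose $\gamma\in(\beta,1)$ so close to $\beta$ that
\[
\rho:=\frac{1-\gamma(1-a)}{2}>\theta .
\]
Note that $\rho>0$. Let $N$ run through the large powers of two, and set $k=\lfloor N^\gamma\rfloor$. Then $k\ge2$ and $N\ge2k+2$.

Lemma \ref{moments} gives $\mu_{N,k}\ge cN^{1/2+\rho}$. By Chebyshev's inequality,
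\[
P\Big(Q_{N,k}<\frac{\mu_{N,k}}2\Big)\le C\Big(\frac{N}{\mu_{N,k}^2}+\frac{\sqrt N}{\mu_{N,k}}\Big)\le CN^{-\rho}.
\]
This is summable over powers of two. By the Borel--Cantelli lemma, almost surely $Q_{N,k}\ge cN^{1/2+\rho}$ for all large such $N$.

For $N\le T<2N$, the term subtracted in (\ref{comp}) is at most
\[
D_N=k\exp\Big(-\frac{k(2N)^{-\beta}}{16\pi^2}\Big)\sum_{t=0}^{2N-1}Y_t^2 .
\]
The expectations $E[D_N]\le CN^2\exp(-cN^{\gamma-\beta})$ are summable, so $D_N\to0$ a.s.

Given $T$, take the power of two $N$ with $N\le T<2N$. By (\ref{comp}), almost surely for all large $T$,
\[
\Sphi\ge T^{-1/2}(Q_{N,k}-D_N)\ge cT^{\rho}.
\]
Since $\rho>\theta$, this proves (\ref{rate}).
\end{proof}

\subsection{Proof of Proposition \ref{upper}}\label{pf4}

\begin{proof}
Write $\delta=\sqrt{B_T}$, $\alpha=\alpha(n)$ and $m_n=\max M_n$. Let $F_T(\omega)=T^{-1}|\sum_{t=0}^{T-1}e^{it\omega}|^2$ be the Fej\'er kernel, and put $u(\omega)=\sum_{\lambda\in\Lambda_T}w_T(\lambda)F_T(\lambda-\omega)$.

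Parseval's identity gives $\sum_{\lambda\in\Lambda_T}F_T(\lambda-\omega)=T$, so $0\le u\le T$. By (\ref{weights}), $\int_{-\pi}^{\pi}u=2\pi\sum_\lambda w_T(\lambda)\le2T\delta$. Take expectations in (\ref{rep}) and split the integral at $|\omega|=\delta$:
\[
\sqrt T\,E\Sphi=\int_{-\pi}^{\pi}uf_n\le m_n\Big(\frac{2T\delta^{1-\alpha}}{1-\alpha}+2T\delta^{1-\alpha}\Big)\le6m_nT\delta^{1-\alpha}.
\]
This is the first bound.

The operator $\ST$ is nonnegative, so $\|\ST\|_{\mathcal S}\le\tr\ST$. Fourier inversion and (\ref{sumM}) give $\sum_n\Gamma(n,d)m_n<\infty$. Summing the first bound over a real orthonormal eigenbasis yields the second.
\end{proof}

\subsection{Proof of Corollary \ref{test}}\label{pf5}

\begin{proof}
Under $H_0$, Proposition \ref{upper} and Markov's inequality bound the rejection probability by $C/\log T$. Under $H_1$, apply (\ref{rate}) with $n=0$ and $(1-\beta)/2<\theta<\theta_0$.
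\end{proof}

\begin{thebibliography}{99}

\bibitem{E} N. Etemadi (1981). An elementary proof of the strong law of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 55, 119--122.

\bibitem{HML} D. Harris, B. McCabe and S. Leybourne (2008). Testing for long memory. \emph{Econometric Theory} 24, 143--175.

\bibitem{LRS} D. Li, P. M. Robinson and H. L. Shang (2020). Long-range dependent curve time series. \emph{J. Amer. Statist. Assoc.} 115, 957--971.

\bibitem{ORM} D. P. Ovalle-Mu\~noz and M. D. Ruiz-Medina (2024). LRD spectral analysis of multifractional functional time series on manifolds. \emph{TEST}, doi:10.1007/s11749-023-00913-7.

\bibitem{PT} V. M. Panaretos and S. Tavakoli (2013). Fourier analysis of stationary time series in function space. \emph{Ann. Statist.} 41, 568--603.

\bibitem{Rob} P. M. Robinson (1994). Semiparametric analysis of long-memory time series. \emph{Ann. Statist.} 22, 515--539.

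\bibitem{RM} M. D. Ruiz-Medina (2022). Spectral analysis of multifractional LRD functional time series. \emph{Fract. Calc. Appl. Anal.} 25, 1426--1458.

\bibitem{RC} M. D. Ruiz-Medina and R. M. Crujeiras (2025). Testing LRD in the spectral domain for functional time series in manifolds. \emph{Electron. J. Statist.} 19, 3601--3642. arXiv:2411.07731.

\bibitem{RC2} M. D. Ruiz-Medina and R. M. Crujeiras (2025). Long range dependence spectral testing from discretely observed functional time series in manifolds. arXiv:2511.00518.

\bibitem{Z} I. G. Zurbenko (1986). \emph{The Spectral Analysis of Time Series}. North-Holland.

\end{thebibliography}

\end{document}
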